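\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\XS}{\mathcal{X}^{(S)}}

\title{On the Comparison Depths of Optimal Paired Comparison Designs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
For paired comparisons of full or partial profiles with interactions of up to three attributes, a theorem of Nyarko states that a $D$-optimal design uses at most three comparison depths: two adjacent ones and the largest one. We give a short proof which needs no formula for the information matrix, no variance function and no equivalence theorem. One alternating sum over a $2^3$ factorial shows that the information matrix is a cubic in the depth with a nonzero, nonnegative definite leading coefficient. Any other choice of depths can then be improved by a transfer of weight. The argument extends to other criteria and to interactions of any order.
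\end{abstract}

\noindent
{\bf Keywords:}~Comparison depth; $D$-optimality; Interactions; Loewner order; Paired comparisons; Partial profile

\medskip\noindent
{\it AMS 2000 Subject Classifications}:~Primary:~62K05;~Secondary:~62J15,~62K15

\section{Introduction}
In a paired comparison experiment a respondent sees two alternatives and reports how strongly one is preferred to the other. The alternatives are built from $K$ attributes with $v$ levels each. Either all attributes are shown (full profiles) or, to keep the task manageable, only $S$ of them (partial profiles). A basic design question is in how many attributes the two alternatives should differ. This number is the comparison depth.

The answer depends on the interactions in the model. Main effects were treated by \citet{grasshoff2004}, and two-attribute interactions by \citet{vanberkum1987} and \citet{grasshoff2003}. For three-attribute (second-order) interactions, a $D$-optimal design uses at most three depths, of the form $S$, $d^*$ and $d^*+1$. This was shown by \citet{nyarkoschwabe2019} for binary attributes and by \citet[Theorem~3]{nyarko2023} for general $v$. Both proofs have three stages. The information matrix of each depth is calculated by case distinctions and counting. A second such calculation gives the variance function, which turns out to be a cubic in the depth. The equivalence theorem of \citet{kieferwolfowitz1960} is then applied to this cubic.

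Here we prove the theorem for all $v\geq2$ and $3\leq S\leq K$ without these three stages. The identity \eqref{eq:cube} takes the place of both calculations, and an explicit improvement of the design takes the place of the equivalence theorem. The identity is the same for all $v$, $S$ and $K$.

The general ideas involved are classical. Averaging over permutations is the usual invariance reduction \citep{kiefer1959,schwabe1996}, which the earlier proofs also use. Replacing a design by one with the same lower moments goes back to \citet{delagarza1954} and \citet{kiefer1959}; see \citet{yangstufken2012} for a general matrix version. Supports made of adjacent integers and an endpoint are familiar from discrete moment problems \citep{prekopa1990}. The expansion behind \eqref{eq:cube} is the one which shows that squared Euclidean distances are of negative type \citep{schoenberg1938}. Our contribution is to apply this expansion to a factorial contrast, so that the moment argument can be used without knowing the entries of the information matrix.

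Sections~2 and~3 describe the setting and the model. The theorem is proved in Section~4. Section~5 applies the argument to other criteria and other orders of interaction, and Section~6 contains closing remarks.

\section{General setting}
Each alternative $\bi$ has a vector $\bff(\bi)\in\mathbb{R}^p$ of known regression functions. The comparison of a pair $(\bi,\bj)$ from a finite design region yields the response
\[
Y(\bi,\bj)=(\bff(\bi)-\bff(\bj))^\top\bbeta+\varepsilon,
\]
where $\bbeta$ is unknown and the errors are uncorrelated with mean zero and equal variances. An (approximate) design $\xi$ is a probability measure on the design region. Its information matrix is
\[
\bM(\xi)=\sum_{(\bi,\bj)}\xi(\bi,\bj)\,\bM(\bi,\bj),\qquad
\bM(\bi,\bj)=(\bff(\bi)-\bff(\bj))(\bff(\bi)-\bff(\bj))^\top,
\]
and $\xi$ is $D$-optimal if no design has a larger value of $\det\bM(\xi)$. We use two textbook facts about determinants.
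\begin{itemize}
\item[(D1)] The function $\log\det$ is concave on the positive definite matrices.
\item[(D2)] If $\bB$ is positive definite and $\bC\neq\mathbf{0}$ is nonnegative definite, then $\det(\bB+\bC)>\det\bB$.
\end{itemize}

\noindent
\textbf{Example 1.} A single attribute with $v\geq2$ levels is effects-coded by the unit vectors $\bg(i)=\mathbf{e}_i\in\mathbb{R}^{v-1}$ for $1\leq i<v$ and by $\bg(v)=-(1,\dots,1)^\top$. The components of $\bg$ are a basis of the functions on $\{1,\dots,v\}$ with sum zero. Hence a permutation of the levels transforms $\bg$ linearly, and the components of $\bg$ together with the constant $1$ are a basis of all functions on $\{1,\dots,v\}$.

\section{Second-order interactions model}
Let $3\leq S\leq K$. An attribute which is not shown is given the level $0$, with $\bg(0)=\mathbf{0}$. The design region $\XS$ consists of the pairs $(\bi,\bj)$ of vectors in $\{0,1,\dots,v\}^K$ which show the same set of exactly $S$ attributes. Full profiles are the case $S=K$. The vector $\bff(\bi)$ has one block
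\begin{equation}\label{eq:model}
\bff_A(\bi)=\bigotimes_{k\in A}\bg(i_k)
\end{equation}
for each set $A\subseteq\{1,\dots,K\}$ with $1\leq|A|\leq3$, where $\otimes$ is the Kronecker product. The matching blocks $\bbeta_A$ of $\bbeta$ are the main effects and the two- and three-attribute interactions.

A design $\xi$ with full support has a positive definite information matrix. Indeed, if $\bbeta^\top\bM(\xi)\bbeta=0$, then for every set $T$ of $S$ attributes the function $\sum_{A\subseteq T}\bff_A^\top\bbeta_A$ is constant on $\{1,\dots,v\}^T$. The constant $1$ and the components of these $\bff_A$ are distinct members of the product basis obtained from Example~1. So $\bbeta_A=\mathbf{0}$ for $A\subseteq T$, and every $A$ lies in some $T$. In particular, the vectors $\bff(\bi)$ span $\mathbb{R}^p$, and every $D$-optimal design has a positive definite information matrix.

\section{Optimal designs}
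For $d=0,\dots,S$ let $\XS_d$ be the set of pairs of comparison depth $d$, that is, with $i_k\neq j_k$ for exactly $d$ attributes. Write $\bar\xi_d$ for the uniform design on $\XS_d$ and put $\bM_d=\bM(\bar\xi_d)$. Mixtures of the $\bar\xi_d$ are called invariant designs.

Let $G$ be the finite group generated by the permutations of the attributes and the permutations of the levels $1,\dots,v$ within an attribute, applied to both alternatives at once. Its orbits are the sets $\XS_d$, since any pair of depth $d$ can be brought to the form in which $(i_k,j_k)$ is $(1,2)$ for $k\leq d$ and $(1,1)$ for $d<k\leq S$. By Example~1 and \eqref{eq:model}, each $\pi\in G$ satisfies $\bff(\pi\bi)=\bQ_\pi\bff(\bi)$ for some matrix $\bQ_\pi$. As $\pi$ has finite order, so has $\bQ_\pi$, and $\det\bQ_\pi=\pm1$. For a $p\times p$ matrix $\bB$ put
\[
\overline{\bB}=\frac1{|G|}\sum_{\pi\in G}\bQ_\pi\bB\bQ_\pi^\top.
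\]
Since $\bQ_\pi\bM(\bi,\bj)\bQ_\pi^\top=\bM(\pi\bi,\pi\bj)$, we have
\begin{equation}\label{eq:average}
\overline{\bM(\bi,\bj)}=\bM_d\qquad\text{for }(\bi,\bj)\in\XS_d.
\end{equation}
This gives the standard reduction to invariant designs.

\begin{lemma}\label{lem:invariant}
If $\xi$ is $D$-optimal and $w_d=\xi(\XS_d)$, then $\sum_dw_d\bar\xi_d$ is $D$-optimal.
\end{lemma}
\begin{proof}
By \eqref{eq:average} its information matrix is $\overline{\bM(\xi)}$, an average of positive definite matrices with determinant $\det\bM(\xi)$. Apply (D1).
\end{proof}

The next lemma contains all that we need to know about the matrices $\bM_d$.

\begin{lemma}\label{lem:cubic}
For $d=0,\dots,S$ the matrix $\bM_d$ is given by a cubic polynomial in $d$ whose leading coefficient $\bC$ is nonnegative definite and nonzero.
\end{lemma}
\begin{proof}
Let $0\leq d\leq S-3$. Choose settings $\bs$ and $\bt$ of the attributes $4,\dots,K$ which show the same $S-3$ attributes and differ in exactly $d$ of them. For $\bx\in\{1,2\}^3$ put $\sigma(\bx)=(-1)^{x_1+x_2+x_3}$, and consider the contrast
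\[
\bu=\sum_{\bx}\sigma(\bx)\,\bff(\bx,\bs).
\]
Every block with $A\neq\{1,2,3\}$ omits one of $x_1,x_2,x_3$ and therefore cancels. The remaining block of $\bu$ is $(\bg(2)-\bg(1))^{\otimes3}$. Thus $\bu\neq\mathbf{0}$, and $\bu$ does not depend on $\bs$. It follows that
\begin{equation}\label{eq:cube}
\sum_{\bx,\by\in\{1,2\}^3}\sigma(\bx)\sigma(\by)\,\bM\big((\bx,\bs),(\by,\bt)\big)=-2\,\bu\bu^\top.
\end{equation}
To see this, expand each matrix on the left into four products. The two which involve only $\bx$ or only $\by$ drop out because the signs sum to zero, and each mixed product gives $-\bu\bu^\top$.

There are $8\binom3m$ pairs $(\bx,\by)$ which differ in $m$ places. Each has sign $(-1)^m$ in \eqref{eq:cube} and gives a comparison of depth $d+m$. Averaging \eqref{eq:cube} by means of \eqref{eq:average} and dividing by $-8$, we get
\[
\bM_{d+3}-3\bM_{d+2}+3\bM_{d+1}-\bM_d=\tfrac14\,\overline{\bu\bu^\top}.
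\]
The third differences are therefore constant, and $\bM_d$ is a cubic with leading coefficient $\bC=\frac1{24}\overline{\bu\bu^\top}$. This is a positive multiple of a sum of nonnegative definite matrices, one of which is $\bu\bu^\top\neq\mathbf{0}$.
\end{proof}

We can now prove the theorem of \citet{nyarko2023}. The designs in it need not be invariant.

\begin{theorem}\label{thm:main}
Let $v\geq2$ and $3\leq S\leq K$. For every $D$-optimal design in the second-order interactions model there is a $d^*\in\{1,\dots,S-2\}$ such that all pairs in its support have comparison depth $S$, $d^*$ or $d^*+1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:invariant}, which preserves the weight of each depth, we may assume that the design is $\sum_dw_d\bar\xi_d$. Let $a$ be the smallest depth with $w_a>0$. Then $a\geq1$: since $\bM_0=\mathbf{0}\neq\bM_1$, moving weight from depth $0$ to depth $1$ would increase the determinant by (D2).

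Suppose that $w_b>0$ for some $b$ with $a+2\leq b<S$, and put $r=b-a\geq2$. By Lemma~\ref{lem:cubic},
\begin{equation}\label{eq:transfer}
(r-1)(\bM_{b+1}-\bM_a)+(r+1)(\bM_{a+1}-\bM_b)=(r^3-r)\,\bC.
\end{equation}
Indeed, expand the cubic about the midpoint $(a+b+1)/2$. Even powers cancel within each difference, the linear terms of the two summands cancel each other, and $\bC$ gets the factor $\frac14[(r-1)(r+1)^3-(r+1)(r-1)^3]=r^3-r$.

For small $\delta>0$, move weight $\delta(r-1)$ from depth $a$ to depth $b+1$ and weight $\delta(r+1)$ from depth $b$ to depth $a+1$. By \eqref{eq:transfer} this adds $\delta(r^3-r)\bC$ to the information matrix. By (D2) the determinant increases, a contradiction. So only the depths $a$, $a+1$ and $S$ can occur, and we take $d^*=\min(a,S-2)$.
\end{proof}

The number three cannot be lowered in general, as all three depths are needed for $v=2$ and $S=K=3$ \citep{nyarkoschwabe2019}.

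\section{Application}
We record two further uses of the argument. Neither is needed for Theorem~\ref{thm:main}. First, the transfers of weight improve the information matrix itself and not just its determinant.

\begin{corollary}
For every invariant design $\bar\xi$ there is an invariant design $\bar\eta$, supported on at most three depths of the form $S$, $d^*$ and $d^*+1$, such that $\bM(\bar\eta)-\bM(\bar\xi)$ is nonnegative definite.
\end{corollary}
\begin{proof}
The invariant designs $\bar\eta$ for which this difference is nonnegative definite form a nonempty compact set. Choose one which maximizes the trace of $\bM(\bar\eta)$. Neither of the two improvements in the proof of Theorem~\ref{thm:main} can apply to it, since each would stay in the set and increase the trace.
\end{proof}

By averaging as in Lemma~\ref{lem:invariant}, such designs therefore suffice for every criterion which is concave, nondecreasing in the Loewner order and unchanged by the maps $\bB\mapsto\bQ_\pi\bB\bQ_\pi^\top$.

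Second, the order of the interactions can be arbitrary. The cases $q=1$ and $q=2$ below are the models of \citet{grasshoff2004} and \citet{grasshoff2003}. For $q=4$ the bound of four depths is due to \citet{nyarko2019,nyarko2021}.

\begin{theorem}
Let $1\leq q\leq S\leq K$, and let $\bff$ consist of the blocks \eqref{eq:model} with $1\leq|A|\leq q$. Then the depths used by a $D$-optimal design are covered by $\lfloor q/2\rfloor$ pairs of adjacent integers, together with $S$ if $q$ is odd.
\end{theorem}
\begin{proof}
Positive definiteness and Lemma~\ref{lem:invariant} hold as before. With $\{1,2\}^q$ in place of $\{1,2\}^3$, the proof of Lemma~\ref{lem:cubic} gives
\[
2^q\sum_{m=0}^q(-1)^m\binom qm\bM_{d+m}=-2\,\overline{\bu\bu^\top},\qquad 0\leq d\leq S-q.
\]
So $\bM_d$ has degree $q$ and leading coefficient $(-1)^{q-1}\bC$, where $\bC\neq\mathbf{0}$ is nonnegative definite. For depths $d_0<\dots<d_q$ put $c_m=\prod_{\ell\neq m}|d_m-d_\ell|^{-1}$. Comparing the coefficients of $d^q$ in Lagrange's interpolation formula, for $\bM_d$ and for the constant $1$, we find
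\[
\sum_{m=0}^q(-1)^{m+1}c_m\bM_{d_m}=\bC,\qquad\sum_{m=0}^q(-1)^{m+1}c_m=0.
\]
An invariant design which uses all of $d_0,d_2,\dots$ is thus improved by adding $(-1)^{m+1}c_m\delta$ to the weight of each $d_m$, for small $\delta>0$.

Let $U$ be the set of depths used by a $D$-optimal design, with $S$ removed if $q$ is odd. Then $U$ does not contain $\lfloor q/2\rfloor+1$ pairwise nonadjacent depths, for these could serve as $d_0,d_2,\dots$, with $d_{2\ell+1}=d_{2\ell}+1$. Now repeatedly cover the smallest uncovered $a\in U$ by $\{a,a+1\}$. The chosen values of $a$ are pairwise nonadjacent, so at most $\lfloor q/2\rfloor$ steps are needed.
\end{proof}

\section{Discussion}
Apart from symmetry and identifiability, the proof uses one property of the model: a three-attribute contrast is nonzero and does not depend on the levels of the other attributes. This explains why the pattern $S$, $d^*$, $d^*+1$ is the same for every number of levels, and for full and partial profiles alike. Like the original theorem, Theorem~\ref{thm:main} gives the form of the support and leaves $d^*$ and the weights to be computed. For that numerical task the explicit formulae and tables of \citet{nyarko2023} remain useful.

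\end{document}
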